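# When Does Machine Learning Accelerate Directed Evolution? A Logarithmic Population Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning-assisted directed evolution (DE) sequences its variants and fits a model to them. Classical DE is blind: it mutates, recombines and measures without reading any sequence. Existing theory bounds the regret of guided DE, but leaves open whether the guidance is needed. We answer this question in the Bayesian linear model of Yuan et al., with $d$ sites, noise variance $\sigma^2\ge1$, population size $2\le M\le\sqrt d$ and polynomially many operations. The optimal guided regret is $\tilde\Theta(d^2+\sigma^2d)$. If $M=\omega(\log d)$, a blind protocol that nests small breeding lines attains this rate within a factor $d^{o(1)}$. If $M=o(\log d)$, the optimal blind regret is $\sigma^2d^{2+o(1)}$. Learning therefore saves a factor of about $\min\{\sigma^2,d\}$ below population size $\log d$, and no power of $d$ above it. The lower bound covers every adaptive blind protocol, and rests on a limit to selection that holds for all pedigrees of bounded width.

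## 1 Introduction

Directed evolution improves a protein through rounds of mutation, recombination and screening. In its classical form it requires no knowledge of the sequences involved. Machine learning changes this, since a model can only be trained on variants that have been sequenced [3]. The hoped-for return is a smaller number of costly, noisy measurements.

Yuan et al. [1] cast this process as a bandit problem. Their Thompson sampling-guided algorithm comes with a Bayesian regret bound of $\tilde O(d^2\sqrt{MT})$ over $T$ rounds, for populations of size $M=\Omega(\log(dT))$. Their aim was to understand how a learned model accelerates DE. That question also requires knowing what DE can do without a model, which they examined by simulating one baseline.

In this paper, we compare the best guided protocol with the best blind one. Up to factors $d^{o(1)}$, the optimal regrets are as follows (Theorem 5.5).

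| | $M=o(\log d)$ | $M=\omega(\log d)$ |
|---|---|---|
| Guided | $d^2+\sigma^2d$ | $d^2+\sigma^2d$ |
| Blind | $\sigma^2d^2$ | $d^2+\sigma^2d$ |

When $\sigma^2\asymp d$, the noise is comparable to the spread of utilities in a random library. The advantage of learning then falls from $d^{1+o(1)}$ to $d^{o(1)}$ as $M$ passes $\log d$.

The location of the threshold is unexpected. One comparison favors the better value at a typical site by only about $1/\sqrt d$, so a randomly mating population needs about $\sqrt d$ members to overcome genetic drift. We show that a structured pedigree needs exponentially fewer, and that no pedigree does better.

## 2 Related work

**Evolutionary algorithms.** Recombination is known to tolerate noise on additive functions [4, 5, 6]. The guarantees in [5, 6] concern equal weights and use real or simulated populations of order at least $\sqrt d$. Our basic comparison between two siblings is a variant of the paired crossover of [5]. Blind protocols are related to unbiased and memory-restricted black-box algorithms [7, 8]. Brandenberger, Doron-Arad and Mossel [9] prove a tradeoff between pool size and queries for all adaptive policies, in a parity problem with XOR recombination. Our lower bound concerns linear utilities and uniform crossover, and the protocol may remember every measurement.

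**Bandits.** Qiu et al. [2] improve the rate of [1] to $\tilde O(d\sqrt T)$ for a model-guided tree search, under local search and concavity conditions. Zhu, Duchi and Van Roy [10] separate the burn-in cost from the long-run regret of linear Thompson sampling. Polylogarithmic Bayesian regret on finite action sets goes back to Lai [11]; see [12] for linear bandits. All of these learners observe their actions.

**Selection limits and the coin problem.** Robertson [13] showed that under random mating, the fate of an allele of advantage $\eta$ is governed by $\eta$ times the population size. Our nesting borrows the idea of recursive amplification from Valiant [14]. At a single site, a population is a branching program with $M$ bits of memory that reads biased coins, as in the coin problem [15, 16]. General bounds for that problem cannot give our result, because unrestricted programs of polynomial length detect a bias $\eta$ with $O(\log\log(1/\eta))$ bits [16].

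**Remark.** Our treatment of adaptivity borrows two further ideas: likelihood ratio bounds for a change in one coordinate, as in differential privacy [17], and random sources with bounded conditional bias [18].

## 3 Bandit model for guided and blind evolution

### 3.1 Utility model and operators

We use the model of [1], with the prior variance scaled to one. A sequence is a point of $\{0,1\}^d$.

**Assumption 3.1 (Linear Bayesian utility).** $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I)$.

**Assumption 3.2 (Noisy feedback).** Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The mutation $\mathtt{Mut}(x,\mathcal I,\mu)$ replaces each site in $\mathcal I$ by a fair bit with probability $\mu$. We allow $\mu\in[0,1]$, so $\mu=0$ makes a copy. The recombination $\mathtt{Rcb}(x,y)$ takes each site from $x$ or $y$ with equal probability. Both act independently across sites.

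Our algorithm also handles nonlinear utilities in which the background changes the size of each effect, but not its sign.

**Definition 3.3 (Monotone utility).** For $a\in[0,\infty)^d$ and $\rho\ge1$, a utility $f$ is *$(a,\rho)$-monotone* if there is an $x^\star$ such that, whenever $x_i\ne x_i^\star$, flipping site $i$ raises $f(x)$ by an amount in $[a_i/\rho,a_i]$. We call $x$ *correct* at $i$ if $x_i=x_i^\star$.

A linear utility has $a_i=|\theta_i|$ and $\rho=1$.

### 3.2 Protocols and regret

A population occupies $M$ slots, whose initial contents are fixed. An *operation* applies $\mathtt{Mut}$ or $\mathtt{Rcb}$ to stored sequences and overwrites one slot with the result. In each of $T$ rounds, a protocol performs some operations, and then every slot is evaluated. Write $n=MT$, and let $N$ bound the total number of operations.

**Definition 3.4 (Guided and blind protocols).** A *guided* protocol sees all sequences and evaluations. A *blind* protocol chooses its operations from past evaluations and private randomness alone, and its mutations have $\mathcal I=[d]$.

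Both kinds have unlimited computation. The regret is $\sum_{t,j}(\max f-f(x_{t,j}))$, where $x_{t,j}$ occupies slot $j$ in round $t$. Its expectation under Assumptions 3.1 and 3.2 is $\operatorname{BayesRGT}(T,M)$.

## 4 Nested directed evolution

### 4.1 Duels and breeding lines

A *gate* is a randomized procedure that turns two sequences into one, and preserves every site at which they agree. Different calls use independent randomness. Our basic gate has a scale parameter $B$.

> **Module 1:** $\mathtt{Duel}_B(x,y)$
> 1. Draw $z,z'$ independently from $\mathtt{Rcb}(x,y)$.
> 2. Evaluate each $m=\lceil2\sigma^2/B^2\rceil$ times, with sample means $\bar u,\bar u'$.
> 3. Draw $\zeta\sim\mathcal N(0,B^2-2\sigma^2/m)$. Return $z$ if $\bar u-\bar u'+\zeta>0$, and $z'$ otherwise.

Any gate $G$ can drive a breeding line.

> **Module 2:** $\mathtt{Line}(G,S,k,g)$
> 1. Take the list $S$ as generation zero.
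> 2. Breed $g$ generations of size $k$. Each child is $G(x,y)$, with $x,y$ drawn uniformly with replacement from the previous generation.
> 3. Return a uniformly random member of the last generation.

A line started from two sequences is itself a gate, so lines can be nested. Define
$$\mathtt{Amp}_k(G)(x,y)=\mathtt{Line}(G,(x,y),k,k).$$

### 4.2 Full algorithm

The algorithm is given $\rho$ and a bound $A\ge\max_ia_i$. It keeps a bank of $b$ sequences and settles the sites in $P$ phases, in decreasing order of effect. With $C_1$ a large integer constant, set
$$\Lambda=\lceil\log_2(2\rho dn)\rceil,\qquad \beta=M/\Lambda,\qquad P=\min\{\Lambda,\lfloor\beta/(16C_1)\rfloor\},$$
$$b=C_1P\Lambda,\qquad g=C_1\Lambda,\qquad R=2^{\Lambda/P},\qquad \epsilon_\ell=AR^{-\ell},\qquad L=\lceil40\rho R\sqrt d\rceil,$$
$$k_0=\min\{L,\lfloor M/16\rfloor\},\qquad r=\lceil2\log L/\log\beta\rceil,\qquad k=\lceil5(L/k_0)^{1/r}\rceil.$$

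> **Algorithm 1: Nested Directed Evolution (N-DE)**
> 1. Create a bank $S_0$ of $b$ uniform sequences by mutation at rate one.
> 2. For $\ell=1,\dots,P$:
>    - Let $G_0=\mathtt{Amp}_{k_0}(\mathtt{Duel}_B)$ with $B=\sqrt d\,\epsilon_{\ell-1}$, and let $G_j=\mathtt{Amp}_k(G_{j-1})$ for $1\le j\le r$.
>    - Form $S_\ell$ from $b$ independent runs of $\mathtt{Line}(G_r,S_{\ell-1},b,g)$.
> 3. Fill all slots with a member of $S_P$.

The $k_0$ duels of an innermost generation run in parallel, and all other calls run one after another. Unused slots hold copies of a member of the current bank. The algorithm stops after round $T$, whether or not it has finished. It is blind.

## 5 Main results

Throughout, $c$, $C$ and $C_0$ are positive absolute constants.

### 5.1 Amplification of selection and its limit

A gate has *strength $s$ at site $i$* on a subcube if, for all inputs in the subcube that differ at $i$, its output is correct at $i$ with probability at least $(1+s)/2$.

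**Theorem 5.1 (Amplification).** *If $G$ has strength $s\ge0$ at a site on a subcube, and $k\ge2$, then $\mathtt{Amp}_k(G)$ has strength $\min\{1,ks\}/5$ there.*

For the converse, consider a single site, whose values across the slots form a vector in $\{0,1\}^M$. An *$\eta$-program* is a fixed list of operations on this vector, with a bias toward 1. A value redrawn by mutation, or inherited from parents that differ, equals 1 with probability $(1+\eta)/2$.

**Theorem 5.2 (Selection limit).** *Let $\alpha\in(0,1)$, $N\ge M$ and $K=4(60/\alpha)^MN^{2\alpha}$. Suppose each slot initially holds 1 with probability $1/2$, with arbitrary dependence between slots. If $0\le\eta\le1/K$, then after any $\eta$-program of at most $N$ operations, each slot holds 1 with probability at most $1/2+2\eta K$.*

**Remark on population size.** Suppose an allele of advantage $\eta$ is to win with probability $0.6$ within $\operatorname{poly}(1/\eta)$ matings. Iterating Theorem 5.1 with $k=10$ shows that $O(\log(1/\eta))$ slots suffice. Theorem 5.2 with a small fixed $\alpha$ shows that this order is necessary. Random mating needs order $1/\eta$ [13].

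### 5.2 Regret bounds

**Theorem 5.3 (Regret of N-DE).** *Suppose $M\ge C_0\Lambda$, and put*
$$\Gamma=\rho^2\Lambda^6\exp\Big(C\Big(1+\frac{\log(\rho d)}{\log\beta}+\frac\Lambda\beta\Big)\Big).$$
*N-DE uses $O(M)$ operations per round. On every $(a,\rho)$-monotone utility with $\max_ia_i\le A$, its expected regret is at most*
$$A+\sum_{i=1}^d\Big[\Gamma(d+M\sqrt d)\,a_i+\min\Big\{na_i,\frac{\Gamma\sigma^2}{a_i}\Big\}\Big].\tag{1}$$
*Under Assumption 3.1, with $\rho=1$ and $A=2\sqrt\Lambda$,*
$$\operatorname{BayesRGT}(T,M)=O\big(\Gamma\Lambda\,(d^2+Md^{3/2}+\sigma^2d)\big).\tag{2}$$

**Remark on the regret bound.** The condition on $M$ has the same logarithmic form as in [1]. When $M\ge\Lambda^2$, bound (2) is polylogarithmic in $T$. The minima in (1) sum to at most $\sigma d\sqrt{\Gamma n}$. Up to the factor $\sqrt\Gamma$ and a burn-in term, N-DE thus attains the usual linear bandit rate even on nonlinear monotone utilities.

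**Theorem 5.4 (Lower bound for blind protocols).** *Let $d\ge C$, $N\ge M$ and $\alpha\in(0,1)$. Every blind protocol with at most $N$ operations satisfies*
$$\operatorname{BayesRGT}(T,M)\ge c\,d\,\min\Big\{n,\ \frac{\sigma^2d}{(85/\alpha)^{2M}N^{4\alpha}\log^2d}\Big\}.$$

Let $\mathrm{OPT}_{\rm guided}$ and $\mathrm{OPT}_{\rm blind}$ be the infima of Bayesian regret over the two classes of protocols with at most $N$ operations.

**Theorem 5.5 (Population threshold).** *Let $d\to\infty$ with $\sigma\ge1$, $2\le M\le\sqrt d$, $n\ge\sigma^2d$ and $d^2n\le N\le d^{O(1)}$.*

1. *$\mathrm{OPT}_{\rm guided}=\tilde\Theta(d^2+\sigma^2d)$.*
2. *If $M/\log d\to\infty$, then $\mathrm{OPT}_{\rm blind}=d^{o(1)}(d^2+\sigma^2d)$. The factor $d^{o(1)}$ is polylogarithmic if $M=d^{\Omega(1)}$.*
3. *If $M/\log d\to0$, then $\mathrm{OPT}_{\rm blind}=\sigma^2d^{2+o(1)}$.*

**Remark on scope.** We do not determine the exponent when $M$ is a fixed multiple of $\log d$. The comparison does not cover $M\gg\sqrt d$, or utilities whose effects change sign with the background. The constants in N-DE are large, and we make no claim about its performance in the laboratory.

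### 5.3 Proof sketch

The upper bound follows by tracking one site at a time through the nested lines (Appendix A). The lower bound has three steps.

**Step 1: Bounding influence in a pedigree.** A line of descent occupies a slot for as long as it lasts, and carries a single value. Removing suitable lines lowers the width of the pedigree by one at a constant-factor cost. Induction on the width leads to Theorem 5.2 (Appendix B).

**Step 2: Treating measurements as weak selection.** A window of far fewer than $\sigma^2$ evaluations is insensitive to any one site. Conditioned on its results, the operations are fixed and the coins at each site are only slightly biased.

**Step 3: Paying for adaptivity.** We follow the value of the best remaining $\eta$-program. There are effectively only $d^{2^M}$ programs to choose from, so each window raises the logarithm of this value by $O(2^M\log d)$. Success requires a rise of order $d$ (Appendix C).

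## A Proofs of Theorems 5.1 and 5.3

Relabel the values at each site so that 1 is correct.

### A.1 Property of Duel (Module 1)

**Lemma A.1.** *$\mathtt{Duel}_B$ has strength $0$ at every site on the whole cube. On a subcube whose free sites $H$ satisfy $\sum_{j\in H}a_j^2\le B^2$, it has strength $a_i/(40\rho B)$ at each $i\in H$.*

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The child $z$ wins with probability $\Phi((f(z)-f(z'))/B)$.

Suppose the parents differ at $i$. With probability $1/4$ both children are correct at $i$, and with probability $1/2$ exactly one is. If the correct child wins with probability $p$ in the latter case, the strength is $p-1/2$.

The remaining coordinates $w,w'$ of the two children are independent and identically distributed, so $Y=f(0,w)-f(0,w')$ is symmetric. Hence
$$p-\tfrac12\ge\mathbb E\Big[\Phi\Big(\frac{Y+a_i/\rho}B\Big)-\Phi\Big(\frac YB\Big)\Big]\ge0.$$
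On the subcube, the Efron–Stein inequality gives $\mathbb EY^2\le\frac12\sum_{j\in H}a_j^2\le B^2/2$. Thus $|Y|\le B$ with probability at least $1/2$. Since $a_i/\rho\le B$, the expectation is at least $\varphi(2)a_i/(2\rho B)\ge a_i/(40\rho B)$. ∎

### A.2 Properties of Line (Module 2)

Let $G$ have strength $s\in[0,1]$ at site $i$ on a subcube containing $S$. All descendants of $S$ stay in this subcube. If a fraction $p$ of one generation is correct at $i$, the children are conditionally independent, and each is correct with probability at least
$$\psi(p)=p+sp(1-p).$$
The map $\psi$ is nondecreasing. The correct fraction therefore stochastically dominates the chain $kp_{t+1}\sim\operatorname{Bin}(k,\psi(p_t))$ with the same initial value.

*Proof of Theorem 5.1.* Decrease $s$ if necessary so that $s\le1/k$. Here $p_0=1/2$. Since $\psi(p)\ge p$ and $1-\psi(p)=(1-p)(1-sp)$,
$$\mathbb E[p_{t+1}(1-p_{t+1})\mid p_t]=(1-\tfrac1k)\,\psi(p_t)(1-\psi(p_t))\ge(1-\tfrac1k)^2p_t(1-p_t).$$
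It follows that
$$\mathbb Ep_k-\tfrac12=s\sum_{t<k}\mathbb E[p_t(1-p_t)]\ge\frac s4\sum_{t<k}(1-\tfrac1k)^{2t}\ge\frac{ks}8(1-e^{-2})\ge\frac{ks}{10}.\qquad\blacksquare$$

**Lemma A.2.** *The output of $\mathtt{Line}(G,S,b,g)$ is correct at $i$ with probability at least $p_0$. If $s=1/5$ and $p_0\ge1/4$, it is incorrect with probability at most $ge^{-b/400}+0.95^g$.*

*Proof.* The first claim follows from $\psi(p)\ge p$. For the second, suppose $p_t\ge1/4$. Then $\psi(p_t)\ge1/4+3/80$, so Hoeffding's inequality bounds the probability that $p_{t+1}<1/4$ by $e^{-b/400}$. Also $\mathbb E[1-p_{t+1}\mid p_t]\le0.95(1-p_t)$. Iterate this up to the first time the chain falls below $1/4$. ∎

### A.3 Correctness of the phases

Let $\mathcal C_\ell$ be the subcube of sequences that are correct at all sites with $a_i>\epsilon_\ell$. Then $\mathcal C_0$ is the whole cube. We claim that
$$\mathbb P(S_\ell\subseteq\mathcal C_\ell\text{ for all }\ell\le P)\ge1-1/n.\tag{3}$$

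All our gates have strength $0$ on the whole cube. Given $S_{\ell-1}$, each member of $S_\ell$ is therefore correct at $i$ with probability at least the correct fraction of $S_{\ell-1}$. So for $\ell<P$, the correct fraction of $S_\ell$ is at least $1/2$ plus $1/b$ times a martingale sum of at most $Pb$ centered indicators. By the maximal Azuma–Hoeffding inequality, it ever falls below $1/4$ with probability at most $e^{-b/(8P)}$.

Now consider phase $\ell$ and a site with $\epsilon_\ell<a_i\le\epsilon_{\ell-1}$. On $\mathcal C_{\ell-1}$, the duel has strength $1/L$ by Lemma A.1. By Theorem 5.1, $G_0$ has strength $k_0/(5L)$. As $k\ge5$, the gate $G_r$ has strength
$$\min\{1/5,\ (k/5)^rk_0/(5L)\}=1/5.$$
By Lemma A.2 and a union bound, the event in (3) fails with probability at most
$$de^{-C_1\Lambda/8}+dPb\,(ge^{-b/400}+0.95^g).$$
This is at most $1/n$ for large $C_1$, because $dn\le2^\Lambda$ and $P\le\Lambda$.

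### A.4 Storage and evaluations

A running line stores two generations. The old bank, the new bank and the outer line use $4b\le M/4$ slots. The innermost line uses $2k_0\le M/8$. Since $k\le6\sqrt\beta$ and $r=O(\Lambda)$, the other lines use $2kr=O(M/\sqrt\beta)$ slots, which is at most $M/8$ for large $C_0$.

Half of the slots remain. They hold $\lfloor M/(4k_0)\rfloor\ge M/(8k_0)$ copies of each of the $2k_0$ dueling children. An innermost generation thus takes at most $1+8k_0m/M$ rounds, or $M+8k_0m$ evaluations. Each round needs $O(M)$ operations.

One call to $G_r$ contains $k^{2r}k_0\le36^rL^2/k_0$ innermost generations, and a phase makes $b^2g=O(\Lambda^5)$ such calls. We have $M/k_0\le32+M/L$ and $m\le1+2\sigma^2/(d\epsilon_{\ell-1}^2)$. The number of evaluations in phase $\ell$ is therefore
$$n_\ell\le C\Lambda^5\,36^r\rho^2R^2\Big(d+M\sqrt d+\frac{\sigma^2}{\epsilon_{\ell-1}^2}\Big)\le\frac\Gamma{2\Lambda}\Big(d+M\sqrt d+\frac{\sigma^2}{\epsilon_{\ell-1}^2}\Big).\tag{4}$$
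The last step uses $\log R=O(1+\Lambda/\beta)$ and the definition of $r$.

### A.5 Final bound

On the event in (3), every sequence evaluated in phase $\ell$ lies in $\mathcal C_{\ell-1}$. Its gap is at most $\sum_{i:a_i\le\epsilon_{\ell-1}}a_i$. Site $i$ is thus charged at most
$$a_i\min\Big\{n,\sum_{\ell:\epsilon_{\ell-1}\ge a_i}n_\ell\Big\}.$$
This sum has at most $\Lambda$ terms, and over these terms $\sum\epsilon_{\ell-1}^{-2}\le2/a_i^2$ because $R\ge2$. The rounds after phase $P$ cost at most $nd\epsilon_P\le A$. Failure of the event costs at most $\sum_ia_i$ in expectation. Together with (4), this proves (1).

Under the Gaussian prior, $\mathbb P(\max_i|\theta_i|>2\sqrt\Lambda)\le n^{-2}$. By Cauchy–Schwarz, this event contributes at most $(\mathbb E\|\theta\|_1^2)^{1/2}\le d$ to the regret. For $u\ge1$, direct integration gives $\mathbb E\min\{n|\theta_i|,u/|\theta_i|\}=O(u\Lambda)$. Taking $u=\Gamma\max\{\sigma^2,1\}$ proves (2). ∎

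## B Proof of Theorem 5.2

### B.1 Notation

A *pedigree* consists of finitely many *sources* and of *internal vertices* $1,\dots,N$. Sources lie below all internal vertices. Each internal vertex $v$ has a probability distribution $\pi_v$ on the vertices below it. The *live set* at time $t$ is
$$\mathcal L_t=\{t\}\cup\{u\le t\text{ internal}:\pi_v(u)>0\text{ for some }v>t\}.$$
The *width* is $\max_t|\mathcal L_t|$, or zero if $N=0$.

Each internal vertex $v$ independently draws a *pointer* from $\pi_v$. The *lineage* of $u$ is the path that starts at $u$ and follows pointers to a source. Sources have fixed colors in $\{0,1\}$. Let $X_u$ be the color at the end of the lineage of $u$, and let $q_u=\mathbb EX_u$.

A *walk* is a Markov chain with transitions $\pi$, stopped at a source and independent of the pointers. Note that $q$ is a martingale along a walk. For a finite measure $\nu$ on starting vertices, define
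$$I(\nu)=\sum_o\nu(o)\,\mathbb E_o\#\{\text{steps }v\to u:X_v\ne X_u\},\qquad Q(\nu)=\sum_o\nu(o)\,q_o(1-q_o).$$
We say that $\nu$ has *load* at most $\kappa$ if, for every $t$,
$$\sum_{o\ge t}\nu(o)\,\mathbb P_o(\text{the walk visits an internal vertex}\le t)\le\kappa.$$

### B.2 Influence in a pedigree of bounded width

**Lemma B.1.** *If the width is at most $w$ and the load is at most $\kappa$, then for every $\alpha\in(0,1)$,*
$$I(\nu)\le(60/\alpha)^w\,Q(\nu)^{1-\alpha}(\kappa N)^\alpha.$$

*Proof.* We use induction on $w$. If $w=0$, then $I(\nu)=0$. Let $w\ge1$.

**Step 1: Epochs.** We partition the internal vertices into deterministic intervals, called epochs, from the top down. Given the top $b$ of an epoch, let $a$ be the largest integer such that, from every $u\in\mathcal L_b$, the walk visits an internal vertex $<a$ with probability at most $1/2$. Then $1\le a\le b$, and the epoch is $[a,b]$.

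By maximality, the walk from some member of $\mathcal L_b$ visits an internal vertex $\le a$ with probability greater than $1/2$. For $t\in[a,b]$, the first internal vertex $\le t$ on this walk belongs to $\mathcal L_t$. By the Markov property, we can fix $v_t\in\mathcal L_t$ from which the same event has probability greater than $1/2$.

**Step 2: Blocks and spines.** We split each epoch into random blocks, again from the top down, starting at $t=b$. Expose the lineage of $v_t$ until it lies below $a$. Call its vertices in $[a,t]$ the *spine*, which may be empty.

- If the lineage visits an internal vertex $\le a$, the block is $[a,t]$ and the epoch is complete.
- Otherwise, let $s$ be its lowest internal vertex. The block is $[s,t]$, and we continue from $s-1$.

Only pointers on the spine are exposed. Each block completes the epoch with conditional probability greater than $1/2$, so an epoch has at most two blocks in expectation.

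For a block $\mathcal B$, let $\mathcal G$ consist of the exposures up to and including $\mathcal B$, together with all pointers below $\mathcal B$. Given $\mathcal G$, form a *reduced pedigree*. Its internal vertices are those of $\mathcal B$ off the spine. Its sources are the spine and everything below $\mathcal B$, colored by $X$.

These colors are determined by $\mathcal G$, and the spine has a single color. The remaining pointers in $\mathcal B$ are independent, with their original laws. For each $t'\in\mathcal B$, the first vertex $\le t'$ on the exposed lineage belongs to $\mathcal L_{t'}$ and is now a source. So the reduced pedigree has width at most $w-1$. Write $q'_u=\mathbb E[X_u\mid\mathcal G]$.

Every step of a walk either leaves a spine vertex or belongs to an *excursion*, meaning a maximal run of steps from non-spine vertices of one block. An excursion is a walk in the reduced pedigree.

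**Step 3: Cost of one epoch.** Fix a start $o$ and an epoch. We claim that, within this epoch,
$$\mathbb E\,\#\{\text{color-changing steps from spines}\}\le8q_o(1-q_o),\tag{5}$$
$$\mathbb E\sum_{\text{excursions}}q'_u(1-q'_u)\le12q_o(1-q_o),\tag{6}$$
where $u$ is the start of the excursion.

By symmetry between the colors, assume $q_o\le1/2$. Condition on the exposures preceding a block, whose top is $t$. Define three vertices of the walk:

- $u_0$ is the first vertex at or below $t$;
- $u_1$ is the first source of the reduced pedigree;
- $u_2$ is the first vertex below the block.

The pointers at or below $t$ are unexposed, so optional stopping gives $\mathbb EX_{u_0}=\mathbb Eq_{u_0}=q_o$. The pointers below the block remain unexposed once the spine is known, so likewise $\mathbb EX_{u_2}=q_o$. Given $\mathcal G$ and $u_0$, the walk from $u_0$ to $u_1$ has the law of a lineage in the reduced pedigree. Hence $\mathbb EX_{u_1}=\mathbb EX_{u_0}=q_o$.

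Let $\chi$ be the color of the spine. A step from the spine to a vertex $u$ begins a segment that ends at the next source of the reduced pedigree, possibly $u$ itself. Put $p_u=\mathbb P(X_u\ne\chi\mid\mathcal G)$. This is the conditional probability that the step changes color. It is also the conditional probability that the segment ends in a color other than $\chi$.

A segment that ends in such a color has left the block. There is at most one of them, and its existence implies $X_{u_1}=\chi\ne X_{u_2}$. Summing over the steps from the spine gives
$$\mathbb E\sum p_u\le\mathbb P(X_{u_1}\ne X_{u_2})\le2q_o.$$
Each excursion starts either at one of these vertices $u$, where $q'_u(1-q'_u)\le p_u$, or at $u_0$, where $\mathbb Eq'_{u_0}=q_o$. A block therefore contributes at most $2q_o$ to (5) and $3q_o$ to (6). Summing over blocks and using $q_o\le2q_o(1-q_o)$ proves both claims.

**Step 4: Summing over ages.** A walk has *age* zero in the epoch where it starts, age one in the next, and so on. Put $\kappa_j=2^{-(j-1)_+}\kappa$.

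Fix $t$, and consider the walks that have age $j$ in the epoch of $t$, start at or above $t$, and visit an internal vertex $\le t$. Their total mass is at most $\kappa_j$. For $j\le1$ this is the load assumption. For $j\ge2$, they must cross $j-1$ whole epochs. The mass reaching the first of these is at most $\kappa$, and by Step 1 each crossing has conditional probability at most $1/2$.

The steps of age $j$ thus have total mass at most $\kappa_jN$. By (5), the color-changing spine steps of age $j$ contribute at most
$$\min\{8Q(\nu),\kappa_jN\}\le8Q(\nu)^{1-\alpha}(\kappa_jN)^\alpha.$$

Let $\nu_{j,\mathcal B}$ be the intensity measure of the starts of age-$j$ excursions in $\mathcal B$. Excursions of one walk occupy disjoint time intervals, so this measure has load at most $\kappa_j$ in the reduced pedigree. Let $Q_{j,\mathcal B}$ be its value of $Q$ there. By (6), $\mathbb E\sum_{\mathcal B}Q_{j,\mathcal B}\le12Q(\nu)$.

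Apply the induction hypothesis conditionally in each block, and then Hölder's inequality. The age-$j$ excursions contribute at most
$$(60/\alpha)^{w-1}\,\mathbb E\sum_{\mathcal B}Q_{j,\mathcal B}^{1-\alpha}(\kappa_j|\mathcal B|)^\alpha\le12(60/\alpha)^{w-1}Q(\nu)^{1-\alpha}(\kappa_jN)^\alpha.$$
Finally, $\sum_{j\ge0}\kappa_j^\alpha\le(3/\alpha)\kappa^\alpha$. Since $3(8+12)=60$, the induction closes. ∎

### B.3 Adding selection

Represent the $\eta$-program by a pedigree with one internal vertex per operation. The initial slots are sources. A mutation points to its parent with probability $1-\mu$, and otherwise to a new source of value $\operatorname{Bernoulli}((1+\eta)/2)$. A recombination points to each parent with probability $1/2$. Live vertices occupy distinct slots, so the width is at most $M$.

Each vertex inherits the value $\xi$ at its pointer, with one exception. If a recombination $v$ points to a 0 while its other parent is a 1, it *flips* to 1 with probability $\eta$. This reproduces the law of the program.

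Let $o$ be the vertex in the output slot, and let $c_u$ be the probability that its lineage visits $u$. For a recombination $v$, let $D_v$ be the probability that its parents have different values, and put $J=\sum_vc_vD_v$. The flip probability at $v$ is $\phi_v=\eta D_v/2$. Set $\phi_u=1$ at sources and $\phi_u=0$ at mutations.

At internal vertices, $\mathbb E\xi_v=\sum_u\pi_v(u)\mathbb E\xi_u+\phi_v$. Unrolling this recursion gives
$$\mathbb E\xi_o\le\frac{1+\eta}2+\frac{\eta J}2.\tag{7}$$
Also $\sum_u\phi_uc_u=1+\eta J/2$ and $\sum_u\phi_u\le M+N\le2N$.

Let $e_{v,u}$ be the probability that $u$ lies on exactly one of the lineages of the two parents of $v$. If these parents differ, some such $u$ is a source or flips. The event defining $e_{v,u}$ depends only on pointers above $u$, so it is independent of a flip at $u$. Therefore
$$D_v\le\sum_u\phi_ue_{v,u}.$$

Fix $u$, turn it into a source of color 1, and give all other sources color 0. This does not increase the width or change $c_v$ for $v$ above $u$. A step from a recombination $v$ now changes color with probability $e_{v,u}/2$. Apply Lemma B.1 to the unit mass at $o$, for which $Q\le c_u$ and $\kappa=1$. It gives
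$$\sum_vc_ve_{v,u}\le2(60/\alpha)^Mc_u^{1-\alpha}N^\alpha.$$
By Hölder's inequality,
$$J\le2(60/\alpha)^MN^\alpha\Big(\sum_u\phi_uc_u\Big)^{1-\alpha}\Big(\sum_u\phi_u\Big)^\alpha\le K\Big(1+\frac{\eta J}2\Big).$$
Since $\eta K\le1$, we get $J\le2K$. Substituting in (7) proves the theorem. ∎

## C Proof of Theorem 5.4

Order the evaluations by round, and by slot within each round.

### C.1 A bound for all protocols

**Lemma C.1.** *Every guided or blind protocol has Bayesian regret at least $\frac d7\min\{n,\frac14\max\{d,\sigma^2\}\}$.*

*Proof.* Let the rows of $X$ be the first $t$ evaluated sequences, where $t\le\frac14\max\{d,\sigma^2\}$. The posterior covariance is $\Sigma=(I+X^\top X/\sigma^2)^{-1}$. The matrix $X^\top X$ has rank at most $t$ and trace at most $td$. So the posterior mean satisfies
$$\mathbb E\|\hat\theta\|^2=d-\mathbb E\operatorname{tr}\Sigma\le\min\{t,td/\sigma^2\}\le d/4.$$
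The next evaluated sequence has expected utility at most $\mathbb E\sum_i(\hat\theta_i)_+=\frac12\mathbb E\|\hat\theta\|_1\le d/4$. Since $\mathbb E\max f=d/\sqrt{2\pi}$, its expected gap exceeds $d/7$. ∎

### C.2 The potential

With $K$ as in Theorem 5.2, set
$$\eta=\frac1{40K},\qquad\tau=\frac\eta3,\qquad m=\Big\lfloor\frac{\sigma^2\tau^2}{1200\log d}\Big\rfloor,\qquad W=\Big\lfloor\frac d{400\cdot2^M\log d}\Big\rfloor.$$
Note that $2^MK^2\le16(85/\alpha)^{2M}N^{4\alpha}$. If $m=0$ or $W=0$, the theorem follows from Lemma C.1. Otherwise it suffices to show that each of the first $\min\{n,Wm\}$ evaluations has expected gap $\Omega(d)$.

Condition on the private randomness of the protocol and on the magnitudes $|\theta_i|$. Number the sites so that those with $1\le|\theta_i|\le2$ are $1,\dots,D$. A site has this property with probability greater than $0.27$, so for large $d$ we have $D\ge d/4$ with probability at least $1/2$. Assume this holds.

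Relabel the values so that 1 is correct, and let $S^i\in\{0,1\}^M$ be the column of the population at site $i$. The signs of $\theta$ are independent and uniform. Hence the initial columns are independent, and each entry has mean $1/2$.

Each $\eta$-program and output slot define a function $h:\{0,1\}^M\to[0,1]$, namely the probability of output 1 from a given column. This function is nondecreasing, because each operation preserves stochastic order. Let $\mathcal H_k$ be the set of these functions for programs of at most $k$ operations. When $k$ operations of the budget remain, define
$$\Psi=\sup_{h\in\mathcal H_k}\prod_{i\le D}\big(1+h(S^i)\big).$$

Divide $[0,1]^{2^M}$ into cubes of side $1/d$, and choose a member of $\mathcal H_k$ from each cube that contains one. This gives a set $\mathcal H'_k$ of size at most $d^{2^M}$ such that
$$\Psi\le e\sum_{h\in\mathcal H'_k}\prod_{i\le D}\big(1+h(S^i)\big).\tag{8}$$
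By independence of the columns and Theorem 5.2, the initial potential satisfies
$$\mathbb E\Psi_0\le e\,d^{2^M}(1.55)^D.\tag{9}$$

### C.3 Growth over one window

A *window* consists of at most $m$ consecutive evaluations, together with the operations performed since the previous window.

**Lemma C.2.** *Condition on $\theta$ and everything before a window. Let $\Psi$ and $\Psi'$ be the potentials before and after it. There is an event $E$ such that*
$$\mathbb P(E^c)\le d^{-2},\qquad\mathbb E[\Psi'\mathbf 1_E]\le e^2d^{2^M}\Psi.$$

*Proof.* Drive site $i$ by a uniform vector $\omega_i\in[0,1]^N$, using one coordinate $U$ per operation of the window. A recombination of different values gives $\mathbf 1\{U>1/2\}$. A mutation gives 0 if $U<\mu/2$, gives 1 if $U>1-\mu/2$, and otherwise copies its parent. Let $Y$ be the vector of evaluations in the window. Because the protocol is blind, $Y$ determines all operations in the window.

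**Step 1: The coins stay nearly uniform.** Let $p_i(y)$ be the density of $Y$ given $\omega_1,\dots,\omega_i$. The density of $\omega_i$ given $(Y,\omega_{<i})$ is $\ell_i=p_i(Y)/p_{i-1}(Y)$. Define
$$\delta_i=\int(|\ell_i-1|-\tau)_+\,d\omega_i,$$
which is a function of $(Y,\omega_{<i})$. Then
$$\mathbb E\delta_i=\iint(|p_i-p_{i-1}|-\tau p_{i-1})_+\,dy\,d\omega_{\le i}.$$
The integrand is jointly convex in $(p_i,p_{i-1})$. By Jensen's inequality,
$$\mathbb E\delta_i\le\sup_{\omega,\omega'}\mathbb E_{\omega'}(|Z-1|-\tau)_+,\qquad Z=\frac{p(Y\mid\omega)}{p(Y\mid\omega')},$$
where $\omega,\omega'$ specify the coins at all sites and differ only at site $i$.

Given the same earlier evaluations, these two runs perform the same operations. Their next evaluated sequences differ at most at site $i$, so for $i\le D$ their means differ by at most 2. Under $\omega'$ we therefore have
$$\log Z=\sum_t\big(\Delta_t\zeta_t-\tfrac12\Delta_t^2\big),$$
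where the $\zeta_t$ are independent standard normals and the $\Delta_t$ are predictable. Moreover,
$$\sum_t\Delta_t^2\le v:=4m/\sigma^2\le\tau^2/(300\log d).$$
It follows that $\mathbb E(Z-1)^2\le e^v-1\le1/2$. The event $|Z-1|>\tau$ forces $|\sum_t\Delta_t\zeta_t|>\tau/4$, which has probability at most $2e^{-\tau^2/(32v)}$. Cauchy–Schwarz gives $\mathbb E\delta_i\le e^{-\tau^2/(64v)}\le d^{-4}$.

Let $E=\{\delta_i\le1/d\text{ for all }i\le D\}$. Markov's inequality gives $\mathbb P(E^c)\le d^{-2}$.

**Step 2: Comparison with an $\eta$-program.** Clip $\ell_i$ to $[1-\tau,1+\tau]$ and normalize it. The new density is within total variation distance $\delta_i$ of $\ell_i$. The ratio of any two of its values is at most $(1+\tau)/(1-\tau)\le1+\eta$.

Under the new density, each coordinate of $\omega_i$, given the earlier ones, has density in $[1-\eta,1+\eta]$. Each operation thus produces a 1 with conditional probability at most that of the corresponding $\eta$-biased operation.

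Let $k$ and $k'$ be the budgets before and after the window, and let $\tilde S$ be the population after it. Given $Y$, fix $h\in\mathcal H_{k'}$. Prefixing the operations of the window to the program for $h$ gives a function $h_Y\in\mathcal H_k$. Since all value functions are nondecreasing, backward induction over the operations yields
$$\mathbb E[h(\tilde S^i)\mid Y,\omega_{<i}]\le h_Y(S^i)+\delta_i.$$

**Step 3: Combining the sites.** The column $\tilde S^i$ is determined by $(Y,\omega_i)$, and $\delta_i$ by $(Y,\omega_{<i})$. Integrating out $\omega_D,\dots,\omega_1$ in this order gives
$$\mathbb E\Big[\mathbf 1_E\prod_{i\le D}(1+h(\tilde S^i))\,\Big|\,Y\Big]\le\prod_{i\le D}\big(1+h_Y(S^i)+\tfrac1d\big)\le e\Psi.$$
The budget $k'$ is determined by $Y$, so we may sum over $h\in\mathcal H'_{k'}$ and apply (8). ∎

### C.4 Final bound

Fix $t\le\min\{n,Wm\}$, and divide the first $t$ evaluations into at most $W$ windows. Suppose the $t$-th evaluated sequence is correct at $3D/4$ or more of the first $D$ sites. The empty program then shows that the final potential is at least $2^{3D/4}$.

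By (9), Lemma C.2 and Markov's inequality, this has probability at most
$$Wd^{-2}+\big(e^2d^{2^M}\big)^{W+1}\big(1.55\cdot2^{-3/4}\big)^D\le\frac1d+e^{d/100}e^{-d/50}\le\frac12$$
for large $d$. In the remaining case, the gap is at least $D/4\ge d/16$. After removing the conditioning on $|\theta|$, the expected gap is at least $d/64$. ∎

## D Proof of Theorem 5.5

Here $\rho=1$ and $\Lambda=\Theta(\log d)$. Mutation at rate $2/d$ flips each site with probability $1/d$. It flips a given site and no other with probability at least $1/(ed)$. We use this in two standard multiplicative drift arguments [19].

### D.1 Guided protocols

The lower bound in part 1 is Lemma C.1.

For the upper bound, a guided protocol can write any chosen sequence into a slot with the help of one spare slot. It mutates at rate $2/d$ and keeps the mutant whenever it is closer to the target. The expected Hamming distance shrinks by a factor $1-1/(ed)$ per attempt. So $O(d\Lambda)$ operations succeed with probability at least $1-n^{-2}$.

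The protocol now simulates N-DE in software, with virtual population size
$$M'=(M-1)\lceil\sqrt d/(M-1)\rceil\in[\sqrt d,2\sqrt d].$$
In each real round it writes and evaluates $M-1$ virtual sequences. The spare slot holds a duplicate, which at most doubles the regret. Failed writes add $O(d)$ in expectation, and the total of $O(nd\Lambda)$ operations is within budget. For population size $M'$, the factor $\Gamma$ is polylogarithmic. Bound (2) therefore gives $\tilde O(d^2+\sigma^2d)$.

### D.2 Blind protocols above the threshold

If $M/\log d\to\infty$, then $\beta\to\infty$ and $\Gamma=d^{o(1)}$. If $M=d^{\Omega(1)}$, then $\Gamma$ is polylogarithmic. Since $Md^{3/2}\le d^2$, part 2 follows from (2) and Lemma C.1.

### D.3 Blind protocols below the threshold

Let $M=o(\log d)$. For each fixed $\alpha$, Theorem 5.4 gives regret at least $\sigma^2d^{2-O(\alpha)-o(1)}$. Letting $\alpha\to0$ proves the lower bound in part 3. It remains to give a blind protocol with regret $\tilde O(M\sigma^2d^2)$.

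Keep an incumbent in $M-1$ slots. Phase $\ell=1,\dots,\Lambda$ has precision $\epsilon_\ell=2^{-\ell}$ and consists of $6d\Lambda$ trials. Each trial places a rate-$2/d$ mutant of the incumbent in the last slot. After $j$ rounds, form a confidence interval of radius $C\sigma\sqrt{\Lambda/j}$ for its gain $\gamma$. Stop when the interval excludes zero or has radius at most $\epsilon_\ell/2$. Accept the mutant if the interval lies above zero. After the last phase, fill every slot with the incumbent.

Given $\theta$, all intervals in the first $T$ rounds are valid with probability at least $1-n^{-2}$. At a cost of $O(d)$, we may analyze the process whose estimates are clipped so that every interval is valid. We also let it finish all phases, which only adds regret. In this process the incumbent never worsens, and every gain above $\epsilon_\ell$ is accepted. A trial lasts
$$\tilde O\big(1+\sigma^2/\max\{\epsilon_\ell,|\gamma|\}^2\big)$$
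rounds.

Let $\Delta$ be the gap of the incumbent, and put $V_\ell=\sum_i|\theta_i|\mathbf 1\{|\theta_i|\le\epsilon_\ell\}$, so that $\mathbb EV_\ell\le d\epsilon_\ell^2$. The incorrect sites with $|\theta_i|>\epsilon_\ell$ have total weight at least $\Delta-V_\ell$. Counting only single-site flips, each trial shrinks $\mathbb E(\Delta-V_\ell)_+$ by a factor $1-1/(ed)$.

Hence $\mathbb E\Delta\le2d\epsilon_{\ell-1}^2$ throughout phase $\ell$, where $\epsilon_0=1$. Charging $\Delta$ to all $M$ slots costs $\tilde O(M\sigma^2d)$ per trial in expectation.

The mutant costs an additional $|\gamma|$ per round at most. This is zero if its set $F$ of flipped sites is empty, and otherwise totals
$$\tilde O\big(|\gamma|+\sigma^2/\max\{\epsilon_\ell,|\gamma|\}\big).$$
The set $F$ is independent of $\theta$. The gain $\gamma$ is one of the $2^{|F|}$ sums $\sum_{i\in F}\pm\theta_i$, each of which has law $\mathcal N(0,|F|)$. Summing over the signs bounds the expected additional cost, given $F$, by $\tilde O(4^{|F|}\sigma^2)$. Also $\mathbb E4^{|F|}\le e^3$.

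There are $6d\Lambda^2$ trials, and the rounds after the last phase cost at most $2nd\,4^{-\Lambda}\le1$. The total regret is $\tilde O(M\sigma^2d^2)$, which proves part 3. ∎
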